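\documentclass[aps,pre,onecolumn,amsmath,amssymb,eqsecnum,nofootinbib]{revtex4}
\usepackage{amsthm}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\req}[1]{Eq.~(\ref{#1})}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Fr}{_{\rm F}}
\newcommand{\dbar}{\partial_{\bar z}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An elementary proof of the eigenvalue density formula\\ for partially structured and partially random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Networks whose couplings fluctuate around a fixed architecture are often modeled by $N\times N$ matrices $A=M+LJR$, with $M$, $L$, $R$ deterministic and $J$ random. Ahmadian, Fumarola and Miller found a formula for the limiting eigenvalue density of $A$ and for its support. We give a short, self-contained proof of this result, including universality and almost sure convergence. The assumptions are theirs: $J$ has independent, identically distributed, centered entries of variance $1/N$; the deterministic matrices obey certain norm bounds; and the singular values of $L^{-1}(z-M)R^{-1}$ have a limit distribution for every $z$. The entries may be discrete and need no moment beyond the second. The proof uses no diagrams, free probability, Stieltjes transform equation, Littlewood--Offord theory or earlier universality theorem. We compute the mean square of $\det(z-A)$ exactly and show that, on any given circle, the determinant reaches the corresponding exponential order at one point at least. Subharmonicity then fixes the density. The existence of such a point comes from the linear independence of eigenvectors with distinct eigenvalues. The strong circular law is a special case.
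\end{abstract}

\maketitle

\section{Introduction}

The stability of a large ecological or neural network is often studied through the eigenvalues of a random coupling matrix \cite{May,RA}. In most applications something is known about the couplings, such as their means and the way their variability depends on the two nodes involved. The ensemble $A=M+LJR$ encodes this knowledge in three deterministic matrices and leaves the rest to a matrix $J$ with independent, identically distributed (iid) entries. Ahmadian, Fumarola and Miller \cite{AFM} obtained a formula for its eigenvalue density as $N\to\infty$, extending the results of Refs.~\cite{Kho,BL} for scalar $L$ and $R$. They summed the non-crossing diagrams for Gaussian $J$, and relied on the universality theorem of Ref.~\cite{TVK} for other distributions and for almost sure convergence.

The established rigorous approach is long. Existence and universality of the limit \cite{TVK,Bor} rest on three substantial inputs: the Dozier--Silverstein theorem on singular value distributions \cite{DS}, distance estimates based on Talagrand's inequality, and the Tao--Vu bound on the least singular value \cite{TV}, which is proved by inverse Littlewood--Offord theory. Reference~\cite{BC} gives a streamlined account. The limit must then be identified, and for scalar $L$ and $R$ this has been done by subordination in free probability \cite{Zhong,BYZ}. The circular law itself has been revisited in Ref.~\cite{BH} and, for sparse matrices, in Ref.~\cite{SSS}.

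The work closest in spirit to ours is that of Han and Song \cite{HS}. They show that $|\det(z-A)|^2$ has the same exponential order as its mean, by combining a fourth moment bound, concentration and a replacement argument. They allow very general variance profiles, which we do not consider. However, their mean matrix is diagonal, and their condition on the entries excludes distributions with atoms, such as binary weights.

Here we prove the density formula of Ref.~\cite{AFM}, under its norm and convergence assumptions, for every entry distribution of finite variance. We also compare the squared determinant with its mean. Two observations make the comparison short. First, if a few rows are set aside, the squared volume spanned by the others can be followed row by row as a martingale, and Chebyshev's inequality shows that few steps lose much. Second, the rows set aside need not be controlled at a prescribed $z$. One good point on each circle is enough. If there were none, a single row would have to satisfy many independent linear constraints, which is exponentially unlikely. The remaining tools are classical facts of linear algebra and analysis.

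Several ingredients have precedents. Second moments of determinants are commonly computed by orthogonality \cite{BCG,HS}, and the square Gaussian case of our Lemma~\ref{lem-mean} is known (see, e.g., Refs.~\cite{FK,CFG}). Treating the last rows separately follows Ref.~\cite{TVK}. Our small-ball estimate is a quantitative form of Odlyzko's argument \cite{Odl}. The theory of random polynomials uses both the passage from a dense set of points to the whole plane by subharmonicity \cite{BD} and anticoncentration at several points at once \cite{AMP}. The potential $\varphi$ below appears in Ref.~\cite{AFM}, and for scalar $L$ and $R$ the bounds on the density are due to Refs.~\cite{Zhong,BYZ}. No result from any of these works is assumed.

Section~\ref{sec-results} states the results and gives examples. Section~\ref{sec-det} finds the limit of the log-determinant, and Sec.~\ref{sec-rho} differentiates it to obtain the density. Section~\ref{sec-concl} concludes. The appendices prove two estimates for a single row and identify the support.

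\section{Summary of results}
\label{sec-results}

We write $\tr=N^{-1}\Tr$. For a matrix $B$, the singular values are $s_1(B)\ge s_2(B)\ge\cdots$, the operator norm is $\|B\|$, and $\|B\|\Fr^2=\tr BB^\dagger$. Scalars added to matrices stand for multiples of the identity. For each $N$, let $M$, $L$, $R$ be deterministic complex $N\times N$ matrices, with $L$ and $R$ invertible, and put
\be
A=M+LJR,\qquad D=(RL)^{-1},\qquad M_z=L^{-1}(z-M)R^{-1}=zD-L^{-1}MR^{-1}.
\ee
The following conditions hold throughout the paper.\footnote{These are the conditions of Ref.~\cite{AFM}. Its list of assumptions prints $\|(LR)^{-1}\|$, but the quantity taken to be bounded in its Sec.~III and used in its appendices is $\|(RL)^{-1}\|$, as here.}
\begin{enumerate}
\item[(C1)] The entries of $\sqrt N J$ are independent copies of a fixed real or complex random variable $\xi$, with $\E\xi=0$ and $\E|\xi|^2=1$. The dependence between different $N$ is arbitrary.
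\item[(C2)] $\|M\|\Fr$, $\|L\|\Fr$, $\|R\|\Fr$, $\|L^{-1}MR^{-1}\|\Fr$ and $\|D\|$ are at most a constant $C$.
\item[(C3)] For every $z\in\mathbb C$, the eigenvalue distribution of $M_zM_z^\dagger$ converges weakly to a limit $\nu_z$.
\end{enumerate}
From (C2) we have
\be\label{norms}
\|M_z\|\Fr\le C(1+|z|),\qquad \|M_z\|\le C(1+|z|)\sqrt N,\qquad \|D^{-1}\|\le C^2N .
\ee

\subsection{Spectral density}

Let $\mu_N=N^{-1}\sum_i\delta_{\lambda_i}$, where the $\lambda_i$ are the eigenvalues of $A$. For $g>0$ define
\be
\K(g,z)=\lim_{N\to\infty}\tr\,(M_zM_z^\dagger+g^2)^{-1}=\int\frac{d\nu_z(x)}{x+g^2}.
\ee
This is strictly decreasing in $g$ and at most $g^{-2}$. On the set $\Omega=\{z:\K(0^+,z)>1\}$, the equation
\be\label{geqn}
\K(g(z),z)=1
\ee
therefore has a unique solution $g(z)\in(0,1]$. Outside $\Omega$ we set $g(z)=0$.

\begin{theorem}
Assume (C1)--(C3). With probability one, $\mu_N$ converges weakly to a probability measure $\rho(z)\,d^2z$ that does not depend on the distribution of $\xi$. The set $\Omega$ is open, $\rho=0$ outside $\Omega$, and in $\Omega$
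\be\label{rho}
\rho(z)=\frac1\pi\,\dbar\lim_{N\to\infty}\tr\!\left[(RL)^{-1}M_z^\dagger\big(M_zM_z^\dagger+g(z)^2\big)^{-1}\right].
\ee
In $\Omega$ the density is smooth and $0<\rho\le C^2/\pi$. The support of the limit is the closure of the region
\be\label{support}
\K(0^+,z)\ge1 .
\ee
\end{theorem}

The limit $N\to\infty$ precedes $g\to0^+$ in \req{support}, as prescribed in Ref.~\cite{AFM}.

\subsection{Size of the determinant}

The theorem comes from a variational formula for the determinant of $W_z=M_z-J=L^{-1}(z-A)R^{-1}$. Define
\be
U_N(z)=\frac1N\ln|\det W_z|^2,\qquad
f(z,t)=\int\ln(x+t)\,d\nu_z(x)-t,\qquad
\varphi(z)=\sup_{t>0}f(z,t).
\ee
Equation (\ref{geqn}) is the condition for a maximum at $t=g^2$.

\begin{proposition}
Assume (C1)--(C3). With probability one, $\int_S|U_N-\varphi|\,d^2z\to0$ for every compact $S\subset\mathbb C$.
\end{proposition}

The proof rests on three lemmas. Let $V_n(z)$ be the Gram determinant of the first $n$ rows of $W_z$, that is, the squared volume they span. In particular $V_N(z)=|\det W_z|^2$. From now on
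\be
\ell=\lceil N^{1/3}\rceil .
\ee

\begin{lemma}\label{lem-mean}
Let $B$ consist of the first $n\le N$ rows of $M_z$, and let $\tau$ be a sum of $N-n+1$ independent exponential variables of mean $1/N$. Then $\E V_n(z)=\E\det(BB^\dagger+\tau)$.
\end{lemma}

\begin{lemma}\label{lem-rows}
Fix $\epsilon>0$ and a bounded subset of $\mathbb C$. There is $c>0$ such that, for all large $N$ and all $z$ in that set,
\[
\Prob\big[V_{N-\ell}(z)<e^{-2\epsilon N}\,\E V_{N-\ell}(z)\big]\le e^{-c\ell}.
\]
\end{lemma}

\begin{lemma}\label{lem-point}
Fix a circle $\Gamma$, and let $\Gamma_N$ consist of $N^2$ equally spaced points on it. For all large $N$, with probability at least $1-2N^{-3}$, some $z\in\Gamma_N$ satisfies $s_N(W_z)\ge N^{-10\ell}$.
\end{lemma}

For $L=R=1$, Lemma~\ref{lem-point} says that a pseudospectrum of $A$ at a very small level is unlikely to contain a given circle. This is far weaker than the bound of Ref.~\cite{TV}, which is polynomial in $N$ and holds at a prescribed point, but it is all we need.

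\subsection{Some examples}

We take $L=R=1$. If $M=0$, then $f=\ln(|z|^2+t)-t$. The set $\Omega$ is the unit disk, where $g^2=1-|z|^2$ and $\rho=1/\pi$. This is the strong circular law of Ref.~\cite{TVK}.

The feedforward chain $M_{ij}=w\,\delta_{i+1,j}$ differs by rank one from $w$ times a cyclic shift. Hence $\nu_z$ is the law of $|z-wu|^2$ with $u$ uniform on the unit circle, and $\K(0^+,z)=\big||z|^2-|w|^2\big|^{-1}$. The support is the disk or annulus $\big||z|^2-|w|^2\big|\le1$ of Refs.~\cite{Kho,AFM}.

The closure in the theorem cannot be dropped. Let $M$ be diagonal, with entries in $[-2,2]$ of limiting density $3x^2/16$. Then $\K(0^+,0)=3/4$, while $\K(0^+,x)=\infty$ at all other points of the interval.

\section{Derivation of the formula for the determinant}
\label{sec-det}

We will use two estimates for a single row, both proved in Appendix~\ref{app-row}. Let $x\in\mathbb C^N$ have independent entries distributed as $\xi$. Let $Y=\|a+Tx\|^2$, where $a$ is a deterministic vector and $T$ is a deterministic matrix with $N$ columns. Then, for $\epsilon>0$ and $s>0$,
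\begin{align}
\|T\|^2\le \E Y/\ell\quad&\Longrightarrow\quad \Prob[\,Y<e^{-\epsilon}\,\E Y\,]\le C_\epsilon/\ell,\label{cheb}\\
s_\ell(T)\ge s\quad&\Longrightarrow\quad \Prob[\,Y\le\kappa^2s^2/N\,]\le q^{\ell}.\label{ball}
\end{align}
The constants $\kappa>0$ and $q<1$ depend only on $\xi$, and $C_\epsilon$ depends only on $\xi$ and $\epsilon$.

\subsection{The average volume: proof of Lemma \ref{lem-mean}}

By the Cauchy--Binet formula, $V_n$ is the sum of the squared moduli of the $n\times n$ minors of the first $n$ rows of $W_z$. Expand each minor as a polynomial in the entries of $J$. A monomial of degree $j$ is a product of $j$ entries from distinct rows and columns. Up to sign, its coefficient is the complementary minor of $B$, of order $n-j$. The monomial has mean square $N^{-j}$. Two different monomials are orthogonal, because some entry occurs in only one of them.

A given minor of $B$ of order $n-j$ arises from $\binom{N-n+j}{j}$ choices of the additional columns, and from $j!$ monomials for each choice. Let $\sigma_{n-j}$ be the sum of the squared moduli of all such minors. Then
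\be
\E V_n=\sum_{j=0}^n\frac{(N-n+j)!}{(N-n)!\,N^j}\,\sigma_{n-j}=\sum_{j=0}^n\E[\tau^j]\,\sigma_{n-j}.
\ee
By Cauchy--Binet again, $\det(BB^\dagger+t)=\sum_jt^j\sigma_{n-j}$, and the lemma follows.

\subsection{All but $\ell$ rows: proof of Lemma \ref{lem-rows}}

Put $n=N-\ell$. Let $\E_k$ denote expectation conditional on the first $k$ rows, and let $Z_k=\E_kV_n$. Thus $Z_0=\E V_n$, $Z_n=V_n$ and $\E_{k-1}Z_k=Z_{k-1}$.

Fix $1\le k\le n$, and write the $k$th row of $W_z$ as a column vector $w=b-x/\sqrt N$, where $b$ comes from $M_z$. Let $V'$ be the Gram determinant of the other $n-1$ rows, and let $P$ project onto the orthogonal complement of their span. The base times height formula gives $V_n=V'\,w^\dagger Pw$. Since $(V',P)$ is a function of the other rows,
\be
Z_k=w^\dagger Qw,\qquad Q=\E_{k-1}[V'P].
\ee
Whenever $V'>0$, the projection $P$ has rank $\ell+1$. With $\theta=\E_{k-1}V'$, which is finite by the expansion above, we therefore have
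\be\label{Q}
0\le Q\le\theta,\qquad \Tr Q=(\ell+1)\theta .
\ee
If $\theta=0$, then $Z_k=Z_{k-1}=0$. Otherwise write $Z_k=\|a+Tx\|^2$, with $a=Q^{1/2}b$ and $T=-Q^{1/2}/\sqrt N$. Since $Z_{k-1}=b^\dagger Qb+\Tr Q/N$, Eqs.~(\ref{Q}) and (\ref{norms}) give
\be
\ell\,\|T\|^2\le\frac{\ell\theta}{N}\le Z_{k-1}\le(\|b\|^2+1)\,\theta=O(N)\,\theta .
\ee
Also $\Tr Q\le(\ell-1)\theta+Ns_\ell(Q)$, so $s_\ell(Q)\ge\theta/N$ and $s_\ell(T)^2\ge\theta/N^2$. We apply Eqs.~(\ref{cheb}) and (\ref{ball}) conditionally on the first $k-1$ rows. For large $N$ they give
\be\label{steps}
\Prob_{k-1}[Z_k<e^{-\epsilon}Z_{k-1}]\le C_\epsilon/\ell,\qquad
\Prob_{k-1}[Z_k<N^{-5}Z_{k-1}]\le q^\ell .
\ee
Both bounds hold trivially when $\theta=0$.

Let $X$ count the steps with $Z_k<e^{-\epsilon}Z_{k-1}$. By the first bound and successive conditioning,
\[
\E e^X\le(1+2C_\epsilon/\ell)^N\le\exp(2C_\epsilon N^{2/3}).
\]
Hence $X\le N^{3/4}$ except with probability at most $\exp(-N^{3/4}/2)$. By the second bound, $Z_k\ge N^{-5}Z_{k-1}$ at every step except with probability at most $Nq^\ell$. Outside these two exceptional events, for large $N$,
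\be
Z_n\ge e^{-\epsilon N}N^{-5N^{3/4}}Z_0\ge e^{-2\epsilon N}Z_0 ,
\ee
which proves the lemma.

\subsection{One good point on a circle: proof of Lemma \ref{lem-point}}

Let $N$ be large and put $\delta=N^{-9\ell}$. Since $\E\Tr JJ^\dagger=N$, we have $\|J\|\le N^2$ except with probability at most $N^{-3}$. Write $W_z=D(z-\tilde A)$, where $\tilde A=RAR^{-1}$. When $\|J\|\le N^2$, \req{norms} gives $\|z-\tilde A\|\le N^4$ on $\Gamma$. Distinct points of $\Gamma_N$ are at least $N^{-3}$ apart.

\emph{Step 1: approximate eigenvectors are independent.} Suppose that $\|J\|\le N^2$, that $z_1,\dots,z_\ell\in\Gamma_N$ are distinct, and that $v_1,\dots,v_\ell$ are unit vectors with $\|W_{z_j}v_j\|\le\delta$. We claim that the matrix $\Psi$ with columns $v_j$ satisfies
\be\label{indep}
s_\ell(\Psi)\ge N^{-8\ell}.
\ee
Take a unit vector $\alpha\in\mathbb C^\ell$, and let $\alpha_i$ be a coordinate of largest modulus. Consider the Lagrange interpolation polynomial
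\be
F=\prod_{m\ne i}\frac{\tilde A-z_m}{z_i-z_m}.
\ee
Each factor has norm at most $N^7$. Since $\|(\tilde A-z_j)v_j\|\le N^2\delta$, the $m$th factor acts on $v_j$ as the scalar $(z_j-z_m)/(z_i-z_m)$, with an error of at most $N^7\delta$. These scalars also have modulus at most $N^7$. Their product is $1$ if $j=i$ and $0$ otherwise. Replacing the factors by the scalars one at a time, we find that $Fv_j$ is within $\ell N^{7\ell}\delta=\ell N^{-2\ell}$ of $v_i$ if $j=i$, and of $0$ otherwise. Therefore
\be
N^{7\ell}\|\Psi\alpha\|\ge\|F\Psi\alpha\|\ge|\alpha_i|\,(1-\ell^2N^{-2\ell})\ge\frac1{2\sqrt\ell},
\ee
which proves \req{indep}.

\emph{Step 2: one row rarely satisfies $\ell$ constraints.} Fix a row index $k$ and a run $z_1,\dots,z_\ell$ of consecutive points of $\Gamma_N$. Let $u_j$ be the $k$th column of the adjugate matrix $\adj W_{z_j}$. It does not depend on row $k$ of $J$, and $W_{z_j}u_j=(\det W_{z_j})\,e_k$, where $e_k$ is the $k$th coordinate vector. We claim that the event
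\be\label{bad}
\|J\|\le N^2,\qquad u_j\ne0\ \text{ and }\ |\det W_{z_j}|\le\delta\|u_j\|\quad\text{for all } j=1,\dots,\ell
\ee
has probability at most $q^\ell$.

On this event Step 1 applies to $v_j=u_j/\|u_j\|$, so \req{indep} holds. Now $\Psi$ is determined by the rows other than $k$. We may thus condition on those rows, and need only consider values for which all $u_j\ne0$ and \req{indep} holds. The number $\det W_{z_j}/\|u_j\|$ is the $k$th coordinate of $W_{z_j}v_j$. These $\ell$ numbers form a vector $a+Tx$, where $x$ is the $k$th row of $\sqrt NJ$, $T=-\Psi^{\mathrm T}/\sqrt N$, and $a$ is fixed by the conditioning. We have $s_\ell(T)\ge N^{-8\ell-1/2}$, while the event (\ref{bad}) requires
\[
\|a+Tx\|^2\le\ell\delta^2\le\kappa^2N^{-16\ell-2}.
\]
The claim follows from \req{ball}.

There are $N$ rows and $N^2$ runs. So, with probability at least $1-N^{-3}-N^3q^\ell\ge1-2N^{-3}$, we have $\|J\|\le N^2$ and none of the events (\ref{bad}) occurs. Assume that this is the case.

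\emph{Step 3: choice of the row and the run.} We use Bernstein's inequality: if a polynomial of degree at most $N$ has modulus at most $h$ on a circle, then its derivative with respect to the angle on that circle has modulus at most $Nh$.

The entries of $\adj W_z$ are polynomials in $z$ of degree less than $N$. They are not all zero, because $D$ is invertible. Let $h>0$ be the largest modulus attained on $\Gamma$ by any entry, and let $k$ be the column of an entry attaining it. Some run $z_1,\dots,z_\ell$ lies within an angle $2\pi\ell/N^2$ of the point where $h$ is attained. Along this run, Bernstein's inequality gives $\|u_j\|\ge h(1-2\pi\ell/N)\ge h/2$. Since (\ref{bad}) fails, some $j$ has $|\det W_{z_j}|>\delta h/2$. At that point
\be
\|W_{z_j}^{-1}\|=\frac{\|\adj W_{z_j}\|}{|\det W_{z_j}|}\le\frac{Nh}{\delta h/2}\le N^{10\ell},
\ee
which proves the lemma.

\subsection{The functions $f$ and $\varphi$}
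\label{sec-f}

For $t>0$ let $f_N(z,t)=\tr\ln(M_zM_z^\dagger+t)-t$. By (C3) and the first bound in \req{norms}, $f_N\to f$ pointwise. Moreover
\be
\det(M_zM_z^\dagger+t)=\det H,\qquad H=\begin{pmatrix}t&M_z\\-M_z^\dagger&1\end{pmatrix}.
\ee
The matrix $H$ is affine in $(\mathrm{Re}\,z,\mathrm{Im}\,z,t)$, with slopes of norm at most $\max(C,1)$. Its Hermitian part is ${\rm diag}(t,1)$, so $\|H^{-1}\|\le1/\min(t,1)$. Every derivative of $N^{-1}\ln\det H$ is a sum of normalized traces of products of $H^{-1}$ and these slopes, and is thus locally bounded uniformly in $N$. By the Arzel\`a--Ascoli theorem, $f$ is smooth, and $f_N\to f$ locally uniformly on $\mathbb C\times(0,\infty)$ together with all derivatives.

We have $\partial_tf=\K(\sqrt t,z)-1$ and $\partial_t^2f<0$. Both $\partial_tf$ and $\partial_tf_N$ lie between $-1$ and $1/t-1$. For $0<\epsilon<1$ it follows that
\be\label{phieps}
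\varphi_\epsilon(z)\equiv\max_{\epsilon\le t\le1}f(z,t)=f(z,t_\epsilon(z)),\qquad t_\epsilon=\max(g^2,\epsilon),\qquad \varphi_\epsilon\le\varphi\le\varphi_\epsilon+\epsilon .
\ee
Thus $\varphi$ is a uniform limit of continuous functions, and is continuous.

\subsection{From circles to the plane: proof of the Proposition}

We first show that, for any fixed circle $\Gamma$, almost surely
\be\label{circle}
\min_\Gamma\varphi\le\liminf_{N\to\infty}\max_\Gamma U_N\le\limsup_{N\to\infty}\max_\Gamma U_N\le\max_\Gamma\varphi .
\ee
Fix $0<\epsilon<1$. The estimates below hold for large $N$, uniformly in $z\in\Gamma$.

For the upper bound, use Lemma~\ref{lem-mean} with $n=N$. Since $\partial_tf_N\ge-1$ everywhere and $\partial_tf_N\le-1/2$ for $t\ge2$,
\be
\E|\det W_z|^2=N\int_0^\infty e^{Nf_N(z,t)}dt\le(2N+2)\exp\Big[N\epsilon+N\max_{\epsilon\le t\le2}f_N(z,t)\Big]\le e^{N(\varphi(z)+2\epsilon)} .
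\ee
By Markov's inequality and the Borel--Cantelli lemma, almost surely $U_N\le\varphi+3\epsilon$ on all of $\Gamma_N$ for large $N$. By Bernstein's inequality, the maximum of $|\det W_z|$ on $\Gamma$ is at most twice its maximum on $\Gamma_N$.

For the lower bound, use Lemma~\ref{lem-mean} with $n=N-\ell$, and put $t=t_\epsilon(z)\in[\epsilon,1]$. We have $\Prob[\tau\ge t]\ge e^{-Nt}$. As $BB^\dagger$ is a principal submatrix of $M_zM_z^\dagger$, interlacing of eigenvalues gives
\be
\E V_{N-\ell}(z)\ge e^{-Nt}\det(BB^\dagger+t)\ge\frac{e^{Nf_N(z,t)}}{(\|M_z\|^2+1)^{\ell}}\ge e^{N(\varphi(z)-2\epsilon)} .
\ee
By Lemma~\ref{lem-rows} and Borel--Cantelli, almost surely $V_{N-\ell}\ge e^{N(\varphi-4\epsilon)}$ at all $N^2$ points of $\Gamma_N$ for large $N$. By Lemma~\ref{lem-point} and Borel--Cantelli, one of these points also has $s_N(W_z)\ge N^{-10\ell}$. Each row of $W_z$ is at distance at least $s_N(W_z)$ from the span of the preceding rows. At that point, therefore,
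\be
|\det W_z|^2\ge V_{N-\ell}(z)\,s_N(W_z)^{2\ell}\ge e^{N(\varphi(z)-4\epsilon)}N^{-20\ell^2}.
\ee
Since $\ell^2\ln N=o(N)$, letting $\epsilon\to0$ along a sequence proves \req{circle}.

Now fix a realization for which \req{circle} holds on all circles with rational center and radius. Let $\Delta$ be the closed disk bounded by such a circle, of radius $r$, and let $3\Delta$ be the concentric disk of radius $3r$. Put
\[
m=\max_{3\Delta}\varphi+r,\qquad \omega=\max_{3\Delta}\varphi-\min_{3\Delta}\varphi+2r .
\]
For large $N$, \req{circle} and the maximum principle give $U_N\le m$ on $3\Delta$. Equation (\ref{circle}) also gives a point $z_N\in\partial\Delta$ with $U_N(z_N)\ge m-\omega$. The disk $\Delta'$ of radius $2r$ about $z_N$ satisfies $\Delta\subset\Delta'\subset3\Delta$. Since $U_N$ is subharmonic, its average over $\Delta'$ is at least $U_N(z_N)$. Hence
\be
\int_\Delta|U_N-\varphi|\,d^2z\le\int_{\Delta'}(m-U_N)\,d^2z+\int_\Delta(m-\varphi)\,d^2z\le5\pi r^2\omega .
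\ee
A compact set is covered by $O(r^{-2})$ such disks. By continuity of $\varphi$, the values of $\omega$ for these disks tend to zero uniformly as $r\to0$. This proves the Proposition.

\section{Derivation of the density from the determinant}
\label{sec-rho}

Since $\det W_z=\det D\,\prod_i(z-\lambda_i)$, we have $\mu_N=\pi^{-1}\dbar\partial_zU_N$ as distributions. By the Proposition, $\mu_N$ almost surely converges vaguely to the deterministic measure
\be
\mu=\pi^{-1}\dbar\partial_z\varphi .
\ee
No mass is lost. Indeed, Schur's inequality gives
\[
\E\int|z|^2d\mu_N\le\E\|A\|\Fr^2=\|M\|\Fr^2+\|L\|\Fr^2\|R\|\Fr^2\le C^2+C^4 .
\]
By Fatou's lemma, almost surely some subsequence of $\mu_N$ is tight. So $\mu$ has mass one and the convergence is weak.

It remains to differentiate $\varphi$. We denote partial derivatives of $f$ by subscripts. Let $G=(M_zM_z^\dagger+t)^{-1}$ and $\tilde G=(M_z^\dagger M_z+t)^{-1}$. Using $\partial_zM_z=D$ and $1-M_z^\dagger GM_z=t\tilde G$, we find
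\begin{align}
\partial_zf_N&=\tr(DM_z^\dagger G), & \dbar\partial_zf_N&=t\tr(D\tilde GD^\dagger G),\label{der1}\\
\partial_t\partial_zf_N&=-\tr(DM_z^\dagger G^2), & \partial_t^2f_N&=-\tr G^2 .
\end{align}
Note that $\tr\tilde G^2=\tr G^2$ and $\|M_z^\dagger G\|\Fr^2=\tr G-t\tr G^2$. Applying the Cauchy--Schwarz inequality and letting $N\to\infty$ gives
\be\label{CS}
0\le f_{z\bar z}\le C^2\,t\,|f_{tt}|,\qquad
\frac{|f_{zt}|^2}{|f_{tt}|}\le C^2\big(1+f_t-t\,|f_{tt}|\big).
\ee

The set $\Omega$ is the union of the open sets $\{z:f_t(z,t)>0\}$, so it is open. There $g^2$ solves $f_t(z,g^2)=0$. By the implicit function theorem it is smooth, with $\dbar g^2=\overline{f_{zt}}/|f_{tt}|$. Near any point outside $\Omega$ we have $f_t(z,\epsilon)<0$, so $t_\epsilon=\epsilon$. Thus $t_\epsilon$ is locally Lipschitz on $\mathbb C$.

The gradient of $t_\epsilon$ vanishes almost everywhere on $\{t_\epsilon=\epsilon\}$, and elsewhere $f_t(z,t_\epsilon)=0$. The chain rule in \req{phieps} therefore gives $\partial_z\varphi_\epsilon=f_z(z,t_\epsilon)$, which is again locally Lipschitz. A second differentiation gives, almost everywhere and as distributions,
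\be\label{lap}
\dbar\partial_z\varphi_\epsilon=\left[f_{z\bar z}+\mathbf 1_{\{g^2>\epsilon\}}\frac{|f_{zt}|^2}{|f_{tt}|}\right]_{t=t_\epsilon(z)} .
\ee
By \req{CS} and $f_t(z,t_\epsilon)\le0$, the right side lies in $[0,C^2]$.

Let $\epsilon\to0$. For $z\in\Omega$, the right side of \req{lap} eventually equals $\dbar[f_z(z,g(z)^2)]$. By \req{der1}, this is the function $\pi\rho(z)$ of \req{rho}. For $z\notin\Omega$, the right side is at most
\be
C^2\int\frac{\epsilon}{(x+\epsilon)^2}\,d\nu_z(x).
\ee
This tends to zero by dominated convergence, since the integrand is at most $1/x$ and $\int x^{-1}d\nu_z=\K(0^+,z)\le1$. So $\dbar\partial_z\varphi_\epsilon\to\pi\rho$ boundedly almost everywhere, while $\varphi_\epsilon\to\varphi$ uniformly. We conclude that $\mu=\rho\,d^2z$, with $\rho$ smooth in $\Omega$ and $\rho\le C^2/\pi$. Appendix~\ref{app-supp} shows that $\rho>0$ in $\Omega$ and identifies the support, which completes the proof of the Theorem.

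\section{Conclusions}
\label{sec-concl}

Under conditions (C1)--(C3), the eigenvalue density of $M+LJR$ is determined by the mean square of its characteristic polynomial. This accounts for the form of the result. The parameter $g^2$ is the point that dominates a one-dimensional integral, and the density vanishes where that point is the endpoint $t=0$. The limit is universal because the mean square involves only the mean and variance of the entries, so no comparison with a Gaussian ensemble is needed.

The argument concerns the limiting density. It gives no bound on the least singular value at a prescribed $z$, and it does not locate outlying eigenvalues. The formulae of Ref.~\cite{AFM} for the impulse response and the power spectrum are separate results, which we have not treated.

\appendix

\section{Two estimates for a single row}
\label{app-row}

\emph{Proof of \req{cheb}.} The case $\E Y=0$ is trivial. Otherwise put $S=T^\dagger T$ and rescale so that $\E Y=\|a\|^2+\Tr S=1$. Then $\|T^\dagger a\|^2\le1/\ell$ and $\sum_{ij}|S_{ij}|^2\le\|S\|\Tr S\le1/\ell$. Let $\eta=(1-e^{-\epsilon})/2$, and choose $\Lambda$ such that $\E\min(|\xi|^2,\Lambda)\ge1-\eta$. We have
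\be
Y\ge Y'\equiv\|a\|^2+2\,\mathrm{Re}(a^\dagger Tx)+\sum_{i\ne j}S_{ij}\bar x_ix_j+\sum_iS_{ii}\min(|x_i|^2,\Lambda),
\ee
and $\E Y'\ge1-\eta$. The three random terms have variances at most $4/\ell$, $2/\ell$ and $\Lambda/\ell$. For the middle term this holds because summands belonging to different unordered pairs $\{i,j\}$ are orthogonal. Chebyshev's inequality now gives
\be
\Prob[Y<e^{-\epsilon}]\le\Prob[Y'<\E Y'-\eta]\le\frac{3(6+\Lambda)}{\eta^2\,\ell}.
\ee

\emph{Proof of \req{ball}.} Since $\xi$ is not constant, its support contains two distinct points. Choose $\kappa$ smaller than a quarter of their distance. Any disk of radius $\kappa$ misses the $\kappa$-neighborhood of one of the two, so
\[
q\equiv\sup_{y\in\mathbb C}\Prob[\,|\xi-y|\le\kappa\,]<1 .
\]

If $P$ is an orthogonal projection of rank less than $\ell$, then $\|(1-P)T\|\ge s_\ell(T)\ge s$. Some column of $(1-P)T$ then has length at least $s/\sqrt N$. We can therefore pick $\ell$ columns of $T$ in succession, so that the $j$th is at distance $d_j\ge s/\sqrt N$ from the span of the earlier ones. Relabel them as columns $1,\dots,\ell$, and let $y_1,\dots,y_\ell$ be their Gram--Schmidt orthonormalization. Then
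\be
y_j^\dagger(a+Tx)=d_jx_j+(\text{a function of }x_{j+1},\dots,x_N).
\ee
If $Y\le\kappa^2s^2/N$, the $j$th of these numbers has modulus at most $\kappa d_j$ for every $j\le\ell$. Reveal the coordinates in the order $x_N,\dots,x_1$. Each of the $\ell$ conditions has conditional probability at most $q$, so all of them hold with probability at most $q^\ell$.

\section{The support of the density}
\label{app-supp}

The inequality of arithmetic and geometric means gives $\|X\|\Fr^2\ge|\det X|^{2/N}$ for every $N\times N$ matrix $X$. By \req{der1},
\[
\dbar\partial_zf_N=t\,\|G^{1/2}D\tilde G^{1/2}\|\Fr^2\ge t\,|\det D|^{2/N}(\det G)^{2/N}.
\]
Apply the same inequality to $L$, $R$ and $G^{-1/2}$, and let $N\to\infty$. This yields
\be\label{lower}
f_{z\bar z}(z,t)\ge\frac{t}{C^4\,[\,t+C^2(1+|z|)^2\,]^2}.
\ee
By \req{lap}, $\rho>0$ throughout $\Omega$, so the support of $\mu$ is $\overline\Omega$. To show that this is the closure of the region (\ref{support}), we must check that $\K(0^+,z_0)<1$ whenever $z_0\notin\overline\Omega$.

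Take a closed disk of radius $r$ about $z_0$ that is disjoint from $\overline\Omega$. Near this disk $\varphi$ is continuous and has zero distributional Laplacian, so it is harmonic. Also $\varphi(z)=f(z,0^+)$ there. For $0<t\le1$ define on the disk
\be
h_t(z)=1+\frac{f(z,t)-\varphi(z)}{t}=\frac1t\int_0^t\K(\sqrt s,z)\,ds\le1 .
\ee
By \req{lower}, $\dbar\partial_zh_t\ge\beta$ on the disk, for some $\beta>0$ independent of $t$. Hence $h_t-\beta|z-z_0|^2$ is subharmonic, and the maximum principle gives $h_t(z_0)\le1-\beta r^2$. Letting $t\to0$, we obtain $\K(0^+,z_0)\le1-\beta r^2<1$.

\end{document}
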